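\documentclass{amsproc}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title[The floating body and the hyperplane conjecture]{The floating body and the hyperplane conjecture without loss of constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $K\subset\R^d$ be an isotropic convex body and let $\delta$ be smaller than a universal constant. Using the Kannan--Lov\'asz--Simonovits inequality, we show that the floating body $K_\delta$, the ball of radius $\Phi^{-1}(1-\delta)L_K$ and their intersection have the same volume up to a factor $\delta^{-C}$, which does not depend on the dimension. This gives an exact form of Fresen's reformulation of the hyperplane conjecture. In terms of the supremum of all isotropic constants, we also find the asymptotically best radius in that reformulation as $\delta\to0$, and an upper bound on the volume of $K_\delta$ with the best constant.
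\end{abstract}

\maketitle

\section{Introduction}

Let $K\subset\R^d$ be a convex body and let $\delta\in(0,1/2)$. The \textit{convex floating body} $K_\delta$ (see \cite{SW}) is the intersection of the closed half-spaces that hold a proportion at least $1-\delta$ of the volume of $K$. We call $K$ \textit{isotropic} if it has volume one, centroid $0$ and covariance matrix $L_K^2I$. Let $\LL$ be the supremum of $L_K$ over all isotropic bodies in all dimensions.

Bourgain's hyperplane conjecture is the assertion $\LL<\infty$. It was proved by Klartag and Lehec \cite{KL}, using a bound of Guan. Kipp and Milman \cite{KiM} showed that $\LL<\sqrt2/e$. According to a preprint of OpenAI \cite{OAI}, simplices maximize $L_K$, which gives $\LL=1/e$. Our proofs do not use the value of $\LL$.

Let $r(\delta)$ be the least $r$ such that the Euclidean ball $B(0,r)$ contains $K_\delta$ for every isotropic $K$ in every dimension. The main theorem of Fresen \cite{Fr} says that $\LL<\infty$ is equivalent to $r(\delta)<\infty$ for one, or for every, $\delta\in(0,e^{-1})$. It rests on the inclusions
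\begin{equation}
B\big(0,(e^{-1}-\delta)L_K\big)\subset K_\delta\subset B\big(0,10\log(2/\delta)L_K\big). \label{fresen}
\end{equation}
The natural radius between these two is $z_\delta L_K$, where $z_\delta=\Phi^{-1}(1-\delta)$ is the Gaussian quantile. The comparison of floating bodies with centroid bodies (\cite{PW}, \cite{GT}), the volume estimates for the latter (\cite{Pa}, \cite{KlM}) and the finiteness of $\LL$ show that, for small $\delta\geq e^{-d}$, the volumes of $K_\delta$ and $B(0,z_\delta L_K)$ agree up to a factor $C^d$. Our main result removes the dimension from this factor.

\begin{theorem}
There are universal constants $\delta_0,C>0$ such that for all $d\in\mathbb N$, all isotropic convex bodies $K\subset\R^d$ and all $\delta\in(0,\delta_0]$, the ball $B=B(0,z_\delta L_K)$ satisfies
\begin{equation}
\delta^{C}\vol(B)\leq\vol(K_\delta\cap B)\leq\vol(K_\delta)\leq\delta^{-C}\vol(B). \label{main}
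\end{equation}
\end{theorem}

No symmetry is assumed. By (\ref{ball}) below, a power of $\delta$ is needed on the left even when $K$ is a ball. Some restriction on $\delta$ is also needed, since a simplex of high dimension has an empty floating body for fixed $\delta>e^{-1}$. For $e^{-d}\leq\delta\leq\delta_0$ the theorem gives a formula for the isotropic constant,
\[
L_K=\frac1{z_\delta}\left(\frac{\vol K_\delta}{\vol B(0,1)}\right)^{1/d}\left(1+O\Big(\frac{\log(1/\delta)}{d}\Big)\right).
\]
It therefore yields a version of Fresen's equivalence in which the constant is preserved. Given $L>0$, consider these statements, in which $K$ ranges over the isotropic bodies of all dimensions:

\begin{itemize}
\item $S_1(L)$: for some $\delta\in(0,\delta_0]$, the ratio $\vol K_\delta/\vol B(0,z_\delta L)$ is bounded.

\item $S_2(L)$: for every $\delta\in(0,\delta_0]$, this ratio is at most $\delta^{-C}$, with $C$ as in (\ref{main}).
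\end{itemize}

\begin{corollary}
Each of $S_1(L)$ and $S_2(L)$ is equivalent to $\LL\leq L$.
\end{corollary}

In the same way, the result of \cite{OAI} together with theorem 1 implies that for $\delta\leq\delta_0$ the simplex maximizes $\vol K_\delta/\vol K$ up to the dimension-free factor $\delta^{-2C}$.

The deep input to theorem 1 is the Kannan--Lov\'asz--Simonovits inequality, recently proved by Bizeul, Klartag and Lehec \cite{BKL} by means of a criterion of Song and Zhang. The central limit theorem for convex bodies and its refinements (\cite{Kl2}, \cite{BCG}, \cite{Kl3}) describe most directions, and so they bound $K_\delta$ from outside. To place a point inside $K_\delta$ one has to control every half-space through it. For very small $\delta$ we do this with the Cram\'er transform. For larger $\delta$ we show that, at a typical point, the half-space orthogonal to the radius has almost the least mass.

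Two further theorems have short proofs. The first shows that the ball in theorem 1 cannot be expected to contain $K_\delta$, and determines the best radius in Fresen's formulation up to an error that vanishes with $\delta$.

\begin{theorem}
Let $\delta\in(0,e^{-1})$ and $p=\log(1/\delta)$. Then
\[
(p-1)\LL\leq r(\delta)\leq\frac{p-1+\delta}{1-(1+p)\delta}\,\LL .
\]
In particular $r(\delta)=(p-1)\LL+O(p^2\delta)$ as $\delta\to0$.
\end{theorem}

\begin{theorem}
For all $d\in\mathbb N$, all convex bodies $K\subset\R^d$ and all $\delta\in(0,1/2)$,
\begin{equation}
\left(\frac{\vol K_\delta}{\vol K}\right)^{2/d}\leq2\pi e\LL^2\,\big(1-\delta^{2/d}\big). \label{explicit}
\end{equation}
No smaller universal constant can replace $2\pi e\LL^2$.
\end{theorem}

With $\LL=1/e$ this constant is $2\pi/e$. When $K_\delta$ has interior points, the logarithmic Hausdorff distance $d_{\mathfrak L}(K,K_\delta)$ of \cite{Fr} is at least $(\vol K/\vol K_\delta)^{1/d}$. Hence (\ref{explicit}) bounds it below by $\LL^{-1}\sqrt{d/(4\pi e\log(1/\delta))}$, in place of the bound $cd^{1/4}/\log(2/\delta)$ given there.

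\section{Preliminaries}

The letters $c,C$ and the constants in $O(\cdot)$ are universal and may change from line to line. We write $|x|$ for the Euclidean norm, $\|M\|$ for the Hilbert--Schmidt norm, $\|\cdot\|_q$ for the $L^q$ norm of a random variable and $h$ for differential entropy. A body or a random vector is \textit{normalized} if it has mean $0$ and covariance $I$. Until the end of the proof of theorem 1, $K$ is a normalized convex body, $\mu$ is its uniform probability measure and $X$ has law $\mu$.

Theorem 1.1 of \cite{BKL} states that every normalized log-concave $Y$ in $\R^d$ satisfies
\begin{equation}
\Var f(Y)\leq C\,\E|\nabla f(Y)|^2 \label{kls}
\end{equation}
for locally Lipschitz $f\in L^2$. By the Gromov--Milman theorem, $|Y|-\sqrt d$ then has tails bounded by $Ce^{-cr}$, as does $\ip Y\theta$ for a unit vector $\theta$. Also, for symmetric matrices $M$ and (by duality) random variables $\omega$,
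\begin{equation}
\Var\ip{MY}Y\leq C\|M\|^2,\qquad\|\E\,\omega(Y\otimes Y-I)\|\leq C\|\omega-1\|_2. \label{quad}
\end{equation}

We use two standard facts about log-concave densities (see \cite{LV}, \cite{BGVV}). On the line, such a density with variance $\sigma^2$ is at most $1/\sigma$. For $n\leq3$ there is a universal $\gamma\in(0,1)$ such that any such density $f$ on $\R^n$, with mean of norm at most $\gamma$ and covariance between $\frac12I$ and $\frac32I$, satisfies
\begin{equation}
f\geq\gamma\ \text{ on }[-\gamma,\gamma]^n,\qquad f(x)\leq\gamma^{-1}e^{-\gamma|x|}\ \text{ on }\R^n. \label{rigid}
\end{equation}

Let $\phi=\Phi'$ and $\Psi=-\log(1-\Phi)$. For $t\geq0$ we have
\[
t\leq\Psi'(t)\leq t+1,\qquad0<\Psi''(t)<1,\qquad\Psi(t)=t^2/2+\log(1+t)+O(1).
\]
Put $v(t)=\vol B(0,t)$ and $h_t=\frac d2\log(2\pi et^2/d)$. Stirling's formula gives
\begin{equation}
\log v(t)=h_t-\tfrac12\log d+O(1). \label{stirling}
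\end{equation}
The logarithmic half-space depth is
\[
D(x)=\sup_{\theta\neq0}\big(-\log\PP\{\ip{X-x}\theta\geq0\}\big).
\]
It is convex by Pr\'ekopa's theorem, and finite precisely on the interior of $K$. Writing $K[t]=\{D\leq\Psi(t)\}$, we have $K_\delta=K[z_\delta]$. The next two sections prove the following statement.

\begin{proposition}
There are universal $t_0\geq1$ and $c_0>0$ such that for $t_0\leq t\leq c_0\sqrt d$,
\begin{equation}
\vol K[t]\leq e^{Ct^2}v(t), \label{U}
\end{equation}
and there is a random vector $Z$ with
\begin{equation}
h(Z)\geq h_t-Ct^2,\qquad\E\big[D(Z)+\Psi(|Z|)\big]\leq2\Psi(t)+Ct^4/d. \label{L}
\end{equation}
\end{proposition}

Entropy will be converted into volume by the following lemma. Its factor $\sqrt d$ is exactly the one in (\ref{stirling}).

\begin{lemma}\label{entropy}
Let $F:\R^d\to[0,\infty]$ be convex with $\{F<\infty\}$ bounded. If $Z$ has a density and $\E F(Z)<r$, then $\vol\{F\leq r\}\geq e^{h(Z)}/(e\sqrt d)$.
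\end{lemma}

\begin{proof}
Let $w(y)=\vol\{F\leq y\}$, so that $w(r)>0$. By the Brunn--Minkowski inequality, $w^{1/d}$ is concave on $(\inf F,\infty)$. Hence there is $s\geq0$ with $w(y)\leq w(r)(1+s(y-r)/d)_+^d$ for all $y$. If $s=0$, then $Z$ takes values in a set of volume $w(r)$ and we are done. Otherwise
\[
\int e^{-sF}=s\int w(y)e^{-sy}dy\leq w(r)e^{-sr}\frac{d!\,e^d}{d^d}\leq e\sqrt d\,w(r)e^{-sr}.
\]
Now use Gibbs' inequality $h(Z)\leq s\E F(Z)+\log\int e^{-sF}$.
\end{proof}

\section{Small caps}

Exponential tilts were brought to the slicing problem by Klartag \cite{Kl1}, and their Hessian geometry was linked to thin-shell bounds by Eldan and Klartag \cite{EK}. Let $\Lambda(\xi)=\log\E e^{\ip\xi X}$ and $d\mu_\xi(y)=e^{\ip\xi y-\Lambda(\xi)}d\mu(y)$. The log-concave measure $\mu_\xi$ has mean $x=\nabla\Lambda(\xi)$ and covariance $A(\xi)=\nabla^2\Lambda(\xi)$. The Cram\'er transform is the Legendre transform $u=\Lambda^*$. It is smooth in the interior of $K$, tends to infinity at the boundary, and satisfies $\nabla u(x)=\xi$ and $\nabla^2u(x)=A(\xi)^{-1}$.

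Let $\psi$ be a smooth function on an open convex set, with compact sublevel sets and $H=\nabla^2\psi>0$. We call $\psi$ \textit{regular} if $\psi(0)=0$, $\nabla\psi(0)=0$, $H(0)=I$, and at every point
\begin{equation}
\Big|\sum\psi_{ijk}y_iM_{jk}\Big|\leq C|y|_H\|M\|_H,\qquad\Big|\sum\psi_{ijkl}M_{ij}M_{kl}\Big|\leq C\|M\|_H^2 \label{reg}
\end{equation}
for all vectors $y$ and symmetric matrices $M$. Here $|y|_H^2=\ip{Hy}y$ and $\|M\|_H^2=\tr(HMHM)$. Condition (\ref{reg}) does not depend on the choice of linear coordinates.

\begin{lemma}
The functions $\Lambda$, $u$, $\bar\Lambda(\xi)=\frac12(\Lambda(\xi)+\Lambda(-\xi))$ and $\bar u(x)=\frac12u(x)+\frac14|x|^2$ are regular.
\end{lemma}

\begin{proof}
Fix $\xi$ and choose coordinates with $A(\xi)=I$. Let $Y$ have law $\mu_\xi$, translated to have mean zero. For $\psi=\Lambda$ the sums in (\ref{reg}) are $\cov(\ip yY,\ip{MY}Y)$ and $\Var\ip{MY}Y-2\|M\|^2$, so (\ref{quad}) applies. In particular, the matrices $T_a=(\Lambda_{aij})_{i,j}$ satisfy
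\begin{equation}
\sum_aT_a^2\leq CI,\qquad\sum_a(\tr T_aM)^2\leq C\|M\|^2. \label{third}
\end{equation}
Differentiating $\nabla^2u=A(\nabla u)^{-1}$ gives $u_{ijk}=-\Lambda_{ijk}$ and
\[
u_{ijkl}=-\Lambda_{ijkl}+\sum_a(\Lambda_{aij}\Lambda_{akl}+\Lambda_{aik}\Lambda_{ajl}+\Lambda_{ail}\Lambda_{ajk}).
\]
Since $|\tr(T_aMT_aM)|\leq\tr(M^2T_a^2)$, (\ref{third}) shows that $u$ is regular. Both norms in (\ref{reg}) increase with $H$, so the average of two regular functions is regular, with a larger constant.
\end{proof}

For regular $\psi$ and $s>0$, put $m_\psi(s)=\log\int e^{-s\psi}$. Let $\PP_s$ and $\E_s$ refer to the probability density proportional to $e^{-s\psi}$. Define
\[
\kappa=\ip{H^{-1}\nabla\psi}{\nabla\psi},\qquad\chi=\sqrt{1+\kappa}.
\]

\begin{lemma}\label{laplace}
There are universal $s_0,c>0$ such that for regular $\psi$ and $s\geq s_0$,
\begin{gather}
m_\psi(s)\geq\frac d2\log\frac{2\pi}s-\frac{Cd}s,\qquad\frac d{4s}\leq\E_s\psi\leq\frac ds, \label{mlower}\\
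\PP_s\Big\{\kappa\leq\frac d{2s}\Big\}\leq\frac{48}d,\qquad\log\E_se^{cs\chi}\leq cs\sqrt{1+8d/s}. \label{kappa}
\end{gather}
\end{lemma}

\begin{proof}
The field $V=H^{-1}\nabla\psi$ has Jacobian matrix $I+N$, where $N=-H^{-1}\partial_VH$. By (\ref{reg}), $0\leq\tr N^2\leq C\kappa$ and $|\tr N|\leq C\sqrt{d\kappa}$. Moreover $\partial_V\psi=\kappa$ and $\partial_V\kappa=2\kappa-\nabla^3\psi(V,V,V)$, so that
\begin{equation}
|\partial_V\chi|\leq C\kappa. \label{flow}
\end{equation}
The flow of $-V$ stays in a sublevel set and multiplies $\nabla\psi$ by $e^{-r}$ in time $r$, so it converges to $0$. Thus (\ref{flow}) gives $\chi\leq1+C\psi$.

For a vector field $U$ write $\mathcal DU=s\ip U{\nabla\psi}-\dv U$. If both terms are integrable, then $\E_s\mathcal DU=0$; to see this, multiply $U$ by a cutoff function of $\psi/n$ and let $n\to\infty$. The bound $\chi\leq1+C\psi$ gives the integrability for every field below.

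First take $U=-H^{-1}\nabla\log\det H$. Then $\ip U{\nabla\psi}=\tr N$, and in coordinates where $H=I$ at the given point,
\[
\dv U=\sum_j\Big(\sum_i\psi_{iij}\Big)^2+\sum_{i,j,k}\psi_{ijk}^2-\sum_{i,j}\psi_{iijj}=O(d).
\]
Hence $\E_s\tr N=O(d/s)$. Next let $W=\mathcal DV=s\kappa-d-\tr N$. From $\E_sW=0$ we get $\E_s\kappa=\frac ds(1+O(1/s))$. Direct differentiation gives
\[
\mathcal D(\psi V)=\psi W-\kappa,\qquad\mathcal D\big(WV+(I+N)V\big)=W^2-s\kappa-\tr(I+N)^2.
\]
So $\E_s\psi W=\E_s\kappa$ and $\E_sW^2=2d(1+O(1/s))$. By the Cauchy--Schwarz inequality, for $s\geq s_0$,
\begin{equation}
m_\psi''(s)=\Var_s\psi\geq\frac{(\E_s\kappa)^2}{\E_sW^2}\geq\frac d{2s^2}-\frac{Cd}{s^3}. \label{var}
\end{equation}
The function $m_\psi(s)-\frac d2\log(2\pi/s)+Cd/s$ is therefore convex on $[s_0,\infty)$. It tends to $0$ at infinity by Laplace's method, so it is non-negative. Since $s\psi(x/s)$ is non-increasing in $s$, the function $m_\psi(s)+d\log s$ is non-decreasing, that is, $\E_s\psi\leq d/s$. Integrating (\ref{var}) over $[s,\infty)$ gives $\E_s\psi\geq d/(4s)$ for $s_0$ large. This proves (\ref{mlower}).

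For $s_0$ large we have $\E_sW^2\leq3d$, and $W\leq-d/4$ wherever $\kappa\leq d/(2s)$. Chebyshev's inequality gives the first part of (\ref{kappa}). We also have $W\geq s\kappa/2-2d$ everywhere. For $0\leq a\leq cs$, the field $e^{a\chi}V$ and (\ref{flow}) give
\[
\E_sWe^{a\chi}=a\E_se^{a\chi}\partial_V\chi\leq\tfrac s4\E_s\kappa e^{a\chi}.
\]
Hence $\E_s\kappa e^{a\chi}\leq(8d/s)\E_se^{a\chi}$, and so $\frac{d}{da}\log\E_se^{a\chi}\leq\sqrt{1+8d/s}$. Integrate in $a$.
\end{proof}

\begin{lemma}\label{mupper}
For $s\geq s_0$ we have $m_u(s)\leq\frac d2\log(2\pi/s)+Cd/s$.
\end{lemma}

\begin{proof}
By definition, $\bar\Lambda^*(\frac{x-y}2)\leq\frac12(u(x)+u(y))$. The Pr\'ekopa--Leindler inequality gives $\int e^{-su}\leq\int e^{-s\bar\Lambda^*}$. Since $\bar\Lambda$ is even, Ball's functional Santal\'o inequality (see \cite{AKM}) gives $\int e^{-s\bar\Lambda^*}\int e^{-s\bar\Lambda}\leq(2\pi/s)^d$. Apply (\ref{mlower}) to $\bar\Lambda$.
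\end{proof}

From now on $\kappa$ and $\chi$ are those of $u$. Thus $\kappa(x)$ is the variance of $\ip\xi\cdot$ under $\mu_\xi$, where $\xi=\nabla u(x)$. The first inequality below follows the tilting argument of Pafis \cite{Paf}, who obtained $D\leq u+\frac12\log d+C$.

\begin{lemma}\label{depth}
For interior points $x,y$ of $K$ and $\xi=\nabla u(x)$,
\[
D(x)\leq u(x)+\log\chi(x)+C,\qquad D(y)\geq\ip\xi y-\Lambda(\xi)+\log\chi(x).
\]
\end{lemma}

\begin{proof}
Let $\mathfrak H$ be a half-space with $x$ on its boundary and let $S=\{|\ip\xi{\cdot-x}|\leq1\}$. Then $\mu(\mathfrak H)\geq e^{-u(x)-1}\mu_\xi(\mathfrak H\cap S)$. After normalizing $\mu_\xi$, the slab $S$ is symmetric with half-width $\kappa^{-1/2}$. Project onto a plane containing the normals of $S$ and $\mathfrak H$ (a line if $d=1$). Since $\mathfrak H$ covers half of $S\cap B(0,\gamma)$, (\ref{rigid}) gives $\mu_\xi(\mathfrak H\cap S)\geq c/\chi$.

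The function $a\mapsto e^{a-\Lambda(\xi)}\PP\{\ip\xi X\geq a\}$ is the density of $\ip\xi Y-E$, where $Y$ has law $\mu_\xi$ and $E$ is an independent standard exponential variable. It is log-concave with variance $\chi^2$, so it is at most $1/\chi$. Take $a=\ip\xi y$.
\end{proof}

\begin{proof}[Proof of proposition 1 for $t^2\geq\lambda_0\sqrt d$]
Here $\lambda_0$ is the universal constant that will be fixed, independently of this section, in section 4. In this range $1\leq Ct^4/d$ and $d/t^2+\log d\leq Ct^2$. Take $c_0^2=1/(2s_0)$.

Let $x=(1-\eps)x'+\eps y$ with $x',y$ interior to $K$ and $\eps\in(0,1)$. Lemma \ref{depth} and the inequality $u(x')\geq\ip\xi{x'}-\Lambda(\xi)$ give
\[
u(x)+\eps\log\chi(x)\leq(1-\eps)u(x')+\eps D(y).
\]
Apply the Pr\'ekopa--Leindler inequality and differentiate at $\eps=0$. With $\E_s$ referring to $u$, this yields
\[
\log\int e^{-sD}\leq m_u(s)-s\E_s\log\chi .
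\]
Choose $s=d/t^2$. By (\ref{kappa}), $\E_s\log\chi\geq\log t-C$. Lemma \ref{mupper} now gives
\[
\log\vol K[t]\leq s\Psi(t)+\log\int e^{-sD}\leq h_t+C(t^2+d/t^2),
\]
and (\ref{U}) follows from (\ref{stirling}).

For (\ref{L}), let $Z$ have density proportional to $e^{-s\bar u}$. By (\ref{mlower}) and continuity, we may now choose $s\in[d/(2t^2),2d/t^2]$ so that $\E\bar u(Z)=t^2/2$. Then
\[
h(Z)=m_{\bar u}(s)+\frac{st^2}2\geq\frac d2\log\frac{2\pi}s+\frac{st^2}2-Ct^2\geq h_t-Ct^2.
\]
The relative entropies of $Z$ with respect to $e^{-su-m_u(s)}$ and to $N(0,I/s)$ are non-negative, and their sum is
\[
m_u(s)+\tfrac d2\log(2\pi/s)-2m_{\bar u}(s)\leq Cd/s.
\]
Gibbs' inequality and (\ref{kappa}) for $u$ therefore give
\[
\E\chi(Z)\leq\sqrt{1+8d/s}+Cd/s^2\leq Ct(1+t^4/d).
\]
Also $\E|Z|^2\leq2t^2$. By lemma \ref{depth} and Jensen's inequality,
\[
\E[D(Z)+\Psi(|Z|)]\leq t^2+2\log t+C+t^4/d\leq2\Psi(t)+Ct^4/d.\qedhere
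\]
\end{proof}

\section{Large caps}

For fixed $\delta$, the additive constant in lemma \ref{depth} would cost a factor $C^d$ in volume, so we need the depth to within $O(1/d)$. Meyer and Reisner \cite{MR} showed that for a symmetric body, every hyperplane cutting off a proportion $\delta$ touches $K_\delta$ at the centroid of the section. This fails without symmetry. The next lemma is a quantitative local substitute.

\begin{lemma}\label{plane}
Let $f(y,z)$ be a log-concave function on $\R^2$ satisfying (\ref{rigid}), and let $b=\int zf(0,z)dz$. Let $\nu$ have density $e^{-ky}f(y,z)$, where $k$ exceeds a universal constant $k_0$. Then every half-plane $\mathfrak H$ with $0$ on its boundary satisfies
\[
\nu(\mathfrak H)\geq(1-Cb^2)\,\nu\{y\geq0\}.
\]
\end{lemma}

\begin{proof}
Let $a_0=8\gamma^{-5}$ and $k\geq a_0$. Then $\gamma^2\leq k\nu\{y\geq0\}\leq2\gamma^{-2}$. After reflecting $z$ if necessary, either $\mathfrak H=\{ky+az\geq0\}$ with $0\leq a\leq a_0$, or $\mathfrak H$ contains $[-a_0\gamma/(2k),0]\times[\gamma/2,\gamma]$. This rectangle has mass at least $2\gamma^{-2}/k$, so we may assume the first case, with $a>0$.

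For $y>-\gamma$ put $\ell=1+y/\gamma$, $\zeta=z/\ell$ and $\eta=ky/\ell$. In the coordinates $(\eta,\zeta)$, the two half-planes are $\{\eta\geq-a\zeta\}$ and $\{\eta\geq0\}$, and $k\nu$ has density $F=\ell^3e^{-ky}f(y,z)$. The points $(-\gamma,0)$, $(0,\zeta)$ and $(y,z)$ are collinear, and $f(-\gamma,0)\geq\gamma^2f(0,\zeta)$. By log-concavity,
\[
f(y,z)\leq\gamma^{-2y/\gamma}f(0,\zeta)\quad\text{for }y\geq0,
\]
and the reverse inequality holds for $y\leq0$. For $k_0$ large it follows that $F\leq f(0,\zeta)$ when $\eta\geq0$. When $-k\gamma\leq\eta\leq0$, that is, when $\frac12\leq\ell\leq1$, it follows that
\[
F\geq e^{k|y|/2}f(0,\zeta)\geq(1+|\eta|/4)f(0,\zeta).
\]
Integrating in $\eta$, and using (\ref{rigid}) and $k\gamma/a\geq\gamma$, we get
\begin{align*}
k\big(\nu(\mathfrak H)-\nu\{y\geq0\}\big)&\geq\int_{\zeta\leq k\gamma/a}\Big(a\zeta+\frac{a^2\zeta_+^2}8\Big)f(0,\zeta)d\zeta\\
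&\geq ab+ca^2-\frac{a^2}{k\gamma}\int\zeta^2f(0,\zeta)d\zeta.
\end{align*}
For $k_0$ large this is at least $ab+ca^2/2\geq-Cb^2$.
\end{proof}

For the rest of this section, $t\geq1$ and
\[
\lambda=t^2/\sqrt d\leq\lambda_0,\qquad\tau=t^2/d,
\]
where $\lambda_0$ is a sufficiently small universal constant. In particular $d$ is large. Let $g\sim N(0,I/d)$. For fixed $g$, let $f_g$ be the density of $\ip Xg$ and let $b_g$ be the centroid of the section $K\cap\{\ip\cdot g=t\}$. Put $x_g=tg/|g|^2$ and
\[
\alpha=\frac{\int_t^\infty f_g}{1-\Phi(t)}-1,\qquad\alpha'=\frac{f_g(t)}{\phi(t)}-1,\qquad\beta=b_g-x_g,
\]
with $\beta=0$ if $f_g(t)=0$. We estimate these quantities using two independent copies of $X$, a method found in Diaconis and Freedman \cite{DF} and, for conditional means, in Hall and Li \cite{HL}.

\begin{lemma}\label{moments}
We have $|\E\alpha|+\E\alpha^2+\E\alpha'^2\leq C\lambda^2$. If $K\subset B(0,3\sqrt d)$, then also $\E(1+\alpha')^2|\beta|^2\leq C\lambda^2$.
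\end{lemma}

\begin{proof}
Let $X'$ be an independent copy of $X$ and let $R=\ip X{X'}$. Given $X$ and $X'$, the pair $(\ip Xg,\ip{X'}g)$ has the centered Gaussian density $\phi_\Sigma$ with covariance
\[
\Sigma=I+\mathcal E,\qquad\mathcal E=\begin{pmatrix}\eps_1&\rho\\ \rho&\eps_2\end{pmatrix}=\frac1d\begin{pmatrix}|X|^2-d&R\\R&|X'|^2-d\end{pmatrix}.
\]
Note that $\E\mathcal E=0$. Let $\eps=\|\mathcal E\|$ and $\Omega=\{\eps\leq1/4\}$. The tail bounds following (\ref{kls}) give $\PP\{\sqrt d\,\eps\geq r\}\leq Ce^{-cr}$ for $r\leq\sqrt d$. Hence, for $j\leq4$ and $\lambda_0$ small,
\begin{equation}
\E\,\eps^je^{Ct^2\eps}1_\Omega\leq Cd^{-j/2},\qquad\PP(\Omega^c)\leq Ce^{-c\sqrt d}. \label{eps}
\end{equation}
We have $d^2\det\Sigma=|X|^2|P_{X^\perp}X'|^2$. Since three-dimensional marginals have bounded densities, $\E|X|^{-2}\leq C$ and $\E(\det\Sigma)^{-1}\leq Cd^2$. As a result, each function of $(X,X')$ that we expand below has $L^2$ norm at most $d^Ce^{Ct^2}$. By the Cauchy--Schwarz inequality and $t^2\leq\lambda_0\sqrt d$, the event $\Omega^c$ contributes $O(d^{-2})$ to its mean. We omit these contributions.

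On $\Omega$, for $y\in\R^2$,
\[
\frac{\phi_\Sigma(y)}{\phi_I(y)}=1+\tfrac12\ip{\mathcal Ey}y-\tfrac12\tr\mathcal E+O\big((1+|y|^4)\eps^2e^{\eps|y|^2}\big).
\]
By Fubini's theorem, $\E f_g(y_1)f_g(y_2)=\E\phi_\Sigma(y)$ for almost every $y$. Both sides are continuous by dominated convergence, so this holds for every $y$; the same remark applies to the weighted identity used below. Integrate over $[t,\infty)\times\R$, $[t,\infty)^2$ and $\{t\}\times\R$, and evaluate at $\mathbf t=(t,t)$. The linear term has mean zero, and $\int_t^\infty y^4e^{\eps y^2}\phi(y)dy\leq Ct^4e^{\eps t^2}(1-\Phi(t))$ on $\Omega$. By (\ref{eps}), the first two moments of $1+\alpha$ and of $1+\alpha'$ are $1+O(\lambda^2)$. This proves the first claim.

Now let $K\subset B(0,3\sqrt d)$. Since $x_g$ is the projection of $b_g$ onto $\R g$,
\[
|\beta|^2\leq|b_g-tg|^2=|b_g|^2-2t^2+t^2|g|^2.
\]
Given $X$, $X'$ and $\ip Xg=\ip{X'}g=t$, the mean of $|g|^2$ is $(d-2+\ip{\Sigma^{-1}\mathbf t}{\mathbf t})/d$. With $J=\phi_\Sigma(\mathbf t)/\phi(t)^2$, Fubini's theorem therefore gives
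\begin{equation}
\E(1+\alpha')^2|\beta|^2\leq\E\big(R-t^2+\tau\ip{\Sigma^{-1}\mathbf t}{\mathbf t}\big)J\leq\E(R-t^2)J+C\lambda^2. \label{beta}
\end{equation}

Let $w(x)$ be the $N(0,|x|^2/d)$ density at $t$ divided by $\phi(t)$, so that $w\leq Ce^{t^2/2}$. Put $J_0=w(X)w(X')e^{\tau R}$, which is at most $e^{Ct^2}$. Expanding $\Sigma^{-1}$ and $\log\det\Sigma$ on $\Omega$ gives
\[
\log(J/J_0)=Q+O(t^2\eps^3),\qquad Q=(\tfrac12-t^2)\rho^2-t^2\rho(\eps_1+\eps_2).
\]
As $\log J_0=O(t^2\eps)$, we obtain $J-J_0=Q+O(t^4\eps^3e^{Ct^2\eps})$. By (\ref{quad}), both
\[
\E R^3=\sum_{i,j,k}(\E X_iX_jX_k)^2\quad\text{and}\quad\E R^2(|X|^2-d)=\Var|X|^2
\]
are $O(d)$, so $\E RQ=O(t^2/d)$. Also $t^2\E|Q|=O(\lambda^2)$ and $|R|\leq d\eps$. Together with (\ref{eps}), these bounds give
\begin{equation}
\E(R-t^2)(J-J_0)=O(\lambda^2). \label{JJ}
\end{equation}

It remains to treat $J_0$. By (\ref{eps}), $\|w(X)-1\|_4\leq C\lambda$. So for $|\xi|\leq3\lambda$, the weight $\omega_\xi=w(X')e^{\ip\xi{X'}}$ satisfies $\|\omega_\xi-1\|_2\leq C\lambda$. Let $a(\xi)=\E X'\omega_\xi/\E\omega_\xi$. Its Jacobian matrix $a'(\xi)$ is the covariance of $X'$ under this weight. Hence $|a(\xi)|\leq C\lambda$ and, by (\ref{quad}), $\|a'(\xi)-I\|\leq C\lambda$. Since $|\tau X|\leq3\lambda$, applying (\ref{kls}) to the coordinates of $\Theta=a(\tau X)-\tau X$ gives
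\[
\E|\Theta-\E\Theta|^2\leq C\tau^2\lambda^2,\qquad\text{while}\quad|\E\Theta|\leq C\lambda.
\]
The variable $G=\E[J_0\mid X]=w(X)(1+O(\lambda))$ satisfies $\|G-1\|_2\leq C\lambda$. Therefore
\begin{align*}
\E(R-t^2)J_0&=\E\,G\big(\ip X\Theta+\tau(|X|^2-d)\big)\\
&=\E\,G\ip X{\Theta-\E\Theta}+\E(G-1)\big(\ip X{\E\Theta}+\tau(|X|^2-d)\big)\\
&\leq C\sqrt d\,\tau\lambda+C\lambda(\lambda+\tau\sqrt d)\leq C\lambda^2.
\end{align*}
Combine this with (\ref{beta}) and (\ref{JJ}).
\end{proof}

To apply lemma \ref{plane} in all planes through $g$ at once, we control the covariance of $\mu_{tg}$. The stopping argument is of the kind used in Eldan's stochastic localization \cite{El}.

\begin{lemma}\label{brown}
There is an event $\mathcal A$ with $\PP(\mathcal A^c)\leq C\lambda^2$ on which $\frac12I\leq A(tg)\leq\frac32I$, and for which $\E|\nabla\Lambda(tg)-tg|^21_{\mathcal A}\leq C\lambda^2$.
\end{lemma}

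\begin{proof}
Realize $tg$ as $\xi_\tau$, where $(\xi_r)$ is a standard Brownian motion. Let $M=A-I$ and $S=\tr M^4$, and let $\sigma$ be the first time that $S(\xi_r)=1/16$. Up to this time $\frac12I\leq A\leq\frac32I$, so (\ref{reg}) and polarization give
\[
\sum_i(\partial_iA)^2\leq CI,\qquad\|\Delta A\|+|\Delta\nabla\Lambda|\leq C\sqrt d.
\]
Since $\|M^3\|\leq\sqrt S$ and $\|M\|^2\leq\sqrt{dS}$,
\[
\Delta S\leq4\tr(M^3\Delta A)+12\sum_i\tr\big(M^2(\partial_iA)^2\big)\leq C\sqrt{dS}.
\]
By It\^o's formula, $S_*=\sup_{r\leq\tau}\E S(\xi_{r\wedge\sigma})$ satisfies $S_*\leq C\tau\sqrt{dS_*}$, so $S_*\leq C\lambda^2$. Thus $\mathcal A=\{\sigma>\tau\}$ has the required probability. The process $\nabla\Lambda(\xi_r)-\xi_r$ has differential $M\,d\xi_r+\frac12\Delta\nabla\Lambda\,dr$. Its second moment at time $\tau\wedge\sigma$ is therefore at most $2\tau\sqrt{dS_*}+Cd\tau^2\leq C\lambda^2$.
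\end{proof}

\begin{proof}[Proof of proposition 1 for $t^2\leq\lambda_0\sqrt d$]
Let $\varrho=|g|^2-1$, which has mean $0$ and variance $2/d$. Suppose that an event $\G$ has $\PP(\G^c)\leq C\lambda^2\leq1/2$, and write $\E_\G$ for conditional expectation. Lemma \ref{moments} and the Cauchy--Schwarz inequality on $\G^c$ give
\begin{equation}
|\E_\G\alpha|+\E_\G(\alpha^2+\alpha'^2)\leq C\lambda^2,\qquad|\E_\G\varrho|+\E_\G\varrho^2\leq C\tau. \label{cond}
\end{equation}

For (\ref{U}), let $\G$ be the event that $|\alpha|,|\alpha'|,|\varrho|\leq1/2$ for both $g$ and $-g$. Define $q(g)$ by $\int_{q(g)}^\infty f_g=1-\Phi(t)$. The tail function of $f_g$ is log-concave, so on $\G$,
\[
q(g)-t\leq\frac{(1+\alpha)\log(1+\alpha)}{(1+\alpha')\Psi'(t)}\leq\frac{\alpha+C(\alpha^2+\alpha'^2)}{\Psi'(t)}.
\]
Thus $\E_\G q\leq t(1+C\tau)$. The symmetric body $P=\frac12(K[t]-K[t])$ has support function at most $\bar q(g)=\frac12(q(g)+q(-g))$, and $\E_\G\bar q=\E_\G q$. By Jensen's inequality and (\ref{cond}),
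\[
\frac{\vol P^\circ}{v(1)}\geq\E\Big(\frac{|g|}{\bar q(g)}\Big)^d\geq\frac12\exp\big(d\,\E_\G\log|g|-d\log\E_\G q\big)\geq t^{-d}e^{-Ct^2}.
\]
The Brunn--Minkowski and Santal\'o inequalities give $\vol K[t]\leq\vol P\leq v(1)^2/\vol P^\circ$, which proves (\ref{U}).

For (\ref{L}), suppose first that $K\subset B(0,3\sqrt d)$. Fix a small universal $c_1\leq\gamma/3$. Let $\G$ now be the set of $g$ for which $\frac12I\leq A(tg)\leq\frac32I$ and each of
\[
|\alpha|,\quad|\alpha'|,\quad|\beta|,\quad t|\varrho|,\quad|\nabla\Lambda(tg)-tg|
\]
is at most $c_1$. By lemmas \ref{moments} and \ref{brown}, $\PP(\G^c)\leq C\lambda^2\leq1/2$ and $\E_\G|\beta|^2\leq C\lambda^2$.

Fix $g\in\G$. Since $|x_g-tg|=t|\varrho|/|g|\leq2c_1$, the mean of $\mu_{tg}$ is within $\gamma$ of $x_g$. For a unit vector $\theta\perp g$, consider the map
\[
x\mapsto(y,z)=\big(\ip{x-x_g}{g/|g|},\ip{x-x_g}\theta\big).
\]
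The image of $\mu_{tg}$ has a density $f$ satisfying (\ref{rigid}). The image of $\mu$ has density proportional to $e^{-ky}f$, where $k=t|g|\geq k_0$ provided $t_0\geq2k_0$. Moreover $\int zf(0,z)dz=\ip\beta\theta\int f(0,z)dz=O(|\beta|)$. The normal of any half-space lies in the span of $g$ and some such $\theta$, so lemma \ref{plane} gives
\[
e^{-D(x_g)}\geq e^{-\Psi(t)}(1+\alpha)(1-C|\beta|^2).
\]
This constant $C$ does not depend on $c_1$. For $c_1$ small we thus have, on $\G$,
\[
D(x_g)\leq\Psi(t)-\alpha+\alpha^2+C|\beta|^2,\qquad\Psi(|x_g|)\leq\Psi(t)-\tfrac12t\Psi'(t)\varrho+Ct^2\varrho^2.
\]
Let $Z$ be $x_g$ conditioned on $\G$. The second part of (\ref{L}) follows from (\ref{cond}). The map $g\mapsto x_g$ is injective with Jacobian $t^d|g|^{-2d}$, so
\[
h(Z)=\log\PP(\G)+h_t+d\,\E_\G\big[\varrho/2-\log(1+\varrho)\big]\geq h_t-Ct^2.
\]

For general $K$, let $K'=K\cap B(0,2\sqrt d)$. Then $\mu(K')\geq1-Ce^{-c\sqrt d}$, so $D$ exceeds the corresponding function of $K'$ by at most $Ce^{-c\sqrt d}$. By the Cauchy--Schwarz inequality, the mean and covariance of $K'$ are within $Ce^{-c\sqrt d}$ of $0$ and $I$. Hence $K'=TK''$, where $K''\subset B(0,3\sqrt d)$ is normalized and $T$ is affine with $|Tx-x|\leq Ce^{-c\sqrt d}(1+|x|)$. The vector $Z$ constructed for $K''$ has $|Z|\leq2t$. Passing to $TZ$ and $K$ therefore worsens both estimates in (\ref{L}) by at most $Cde^{-c\sqrt d}=O(1/d)$.
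\end{proof}

\section{The hyperplane conjecture}

\begin{proof}[Proof of theorem 1]
After scaling, $K$ is normalized and $B=B(0,z)$ with $z=z_\delta$. Choose $\delta_0$ so that $z\geq2t_0$. As $z^2\leq2\log(1/\delta)$, it suffices to prove (\ref{main}) with $e^{\mp Cz^2}$ in place of $\delta^{\pm C}$.

By (\ref{L}), lemma \ref{entropy} and (\ref{stirling}), there is a universal $C_1$ such that for $t_0\leq t\leq c_0\sqrt d$ the set
\[
S=\{x:D(x)+\Psi(|x|)\leq2\Psi(t)+C_1t^4/d\}
\]
has volume at least $e^{-C_1t^2}v(t)$. Let $M\geq C_1$ be a large constant, and take $c_2\leq c_0$ with $Mc_2^2\leq1/4$. Put
\[
t_-=t(1-Mt^2/d),\qquad t_+=t(1+2Mt^2/d).
\]

Suppose that $z\leq c_2\sqrt d$, and choose $t$ with $t_+=z$. Then $t_0\leq z/2\leq t_-\leq t\leq z$. The convexity of $\Psi$ gives $\Psi(t_-)+\Psi(t_+)\geq2\Psi(t)+Mt^4/d$. Hence
\[
S\subset(K_\delta\cap B)\cup K[t_-]\cup B(0,t_-).
\]
By (\ref{U}), the last two sets have total volume at most $2e^{(C-M)t^2}v(t)$. This is at most $\frac12\vol S$ for $M$ large. Since $v(t)\geq e^{-2Mt^2}v(z)$, the lower bound follows. The upper bound is (\ref{U}).

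Suppose now that $z>z'=c_2\sqrt d$. Since the Gaussian maximizes entropy for a given covariance,
\[
\vol K_\delta\leq\vol K\leq(2\pi e)^{d/2}\leq C^dv(z)\leq e^{Cz^2}v(z).
\]
If $z'\geq2t_0$, the lower bound for $z$ follows from the one for $z'$, because $(z'/z)^d\geq e^{-Cz^2}$. Otherwise $d$ is bounded by a universal constant, and it follows from the first inclusion in (\ref{fresen}).
\end{proof}

A marginal of the normalized ball has density proportional to $(1-y^2/(d+2))^{(d-1)/2}$. Expanding in $1/d$, its tail at a fixed $z$ is $1-\Phi(z)-\phi(z)(z^3-3z)/(4d)+O_z(d^{-2})$. So when $K$ is a ball,
\begin{equation}
\lim_{d\to\infty}\frac{\vol K_\delta}{\vol B}=e^{(3-z_\delta^2)/4}, \label{ball}
\end{equation}
which is $\delta^{1/2+o(1)}$ as $\delta\to0$.

\begin{proof}[Proof of corollary 1]
By theorem 1, $\LL\leq L$ implies $S_2(L)$, which implies $S_1(L)$. If $S_1(L)$ holds, then theorem 1 shows that $(L_K/L)^d$ is bounded over all isotropic bodies. The Cartesian powers $K^n$ are isotropic with the same isotropic constant as $K$. Letting $n\to\infty$ gives $L_K\leq L$.
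\end{proof}

\section{Sharp constants}

The upper bound in theorem 2 uses a decomposition that is familiar from the study of distributions with increasing failure rate (see \cite{Ry}).

\begin{proof}[Proof of theorem 2]
Let $X$ be uniform in an isotropic body $K$ and let $\theta$ be a unit vector. The tail function of $\ip X\theta$ is log-concave. So $\ip X\theta$ has the law of $G(E)$, where $E$ is standard exponential and $G$ is bounded, increasing and concave. Also $\ip x\theta\leq G(p)$ on $K_\delta$. Up to an additive constant, $G$ is a positive mixture of the functions $G_a(y)=\min(y,a)$, $a>0$, and
\[
\frac{G_a(p)-\E G_a(E)}{\cov(G_a(E),E)}=\frac{\min(a,p)-1+e^{-a}}{1-(1+a)e^{-a}}.
\]
This ratio decreases for $a\geq p$. It increases for $a\leq p$, because both terms vanish at $0$ and the ratio of their derivatives is $(e^a-1)/a$. So it is largest at $a=p$. Since $\E G(E)=0$ and $\cov(G(E),E)\leq L_K$, the upper bound follows.

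For the lower bound, take a centered regular simplex in $\R^m$ and the power $K^n$, and scale the two so that their product $K'=S\times P$ is isotropic. Then $L_{K'}\to L_K$ as $n\to\infty$. A vertex $y$ of $S$ has $|y|=\sqrt{m(m+2)}\,L_{K'}$. Let $\eps=(e\delta)^{1/m}$. The subset $((1-\eps)y+\eps S)\times P$ of $K'$ has volume $e\delta$ and centroid $((1-\eps)y,0)$. By Gr\"unbaum's inequality, every half-space containing this point holds at least $1/e$ of the subset, so the point lies in $K'_\delta$. Hence $r(\delta)\geq(1-\eps)\sqrt{m(m+2)}\,L_K$. Let $m\to\infty$ and take the supremum over $K$.
\end{proof}

For theorem 3 we need two known inequalities for a log-concave probability measure $\nu$ on $\R^d$ with density $e^{-\psi}$:
\begin{gather}
\tfrac12\log\det\cov(\nu)\leq h(\nu)+d\log\LL, \label{fms}\\
\int\log\det\nabla^2\psi\,d\nu\leq d\log(2\pi e)-2h(\nu). \label{rls}
\end{gather}
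The first is the passage from bodies to densities of Fradelizi and Mar\'in Sola (\cite[section 5]{FM}; see also \cite[section 1]{KiM}). The second is the reverse logarithmic Sobolev inequality of Artstein-Avidan, Klartag, Sch\"utt and Werner, in the general form proved in \cite{CF}.

\begin{proof}[Proof of theorem 3]
We may assume that $K$ is isotropic. Define $\mu_\xi$, $u$ and $m=m_u$ as in section 3. Since $\vol K=1$, we have $h(\mu_\xi)=-u(x)$ for $\xi=\nabla u(x)$. So (\ref{fms}) gives
\[
\log\det\nabla^2u\geq2u-2d\log\LL.
\]
Under the density $e^{-su-m(s)}$, the mean of $u$ is $-m'(s)$ and the entropy is $m(s)-sm'(s)$. Inserting these in (\ref{rls}), we obtain for all $s>0$
\[
m(s)-(1+s)m'(s)\leq\frac d2\log\frac{2\pi e\LL^2}s.
\]
Equality holds here for the function
\[
m_0(s)=\frac d2\log\frac{2\pi e\LL^2s^s}{(1+s)^{1+s}}.
\]
Hence $(m-m_0)/(1+s)$ is non-decreasing. It tends to $0$ at infinity by Laplace's method, so $m\leq m_0$. Markov's inequality gives $u\leq D$, and thus $\vol K_\delta\leq\delta^{-s}e^{m_0(s)}$. The choice $s/(1+s)=\delta^{2/d}$ yields (\ref{explicit}).

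Finally, apply theorem 1 to the powers $K^n$ with $\delta\leq\delta_0$ fixed. The left side of (\ref{explicit}) divided by $1-\delta^{2/d}$ tends to $\pi eL_K^2z_\delta^2/\log(1/\delta)$ as $n\to\infty$. This tends to $2\pi eL_K^2$ as $\delta\to0$, so the constant is optimal.
\end{proof}

\end{document}
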